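# A Short Proof of the Multiplier Rule for Hartley Proper Efficiency with Locally Lipschitz Set-Valued Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Sach's multiplier rule for Hartley proper efficiency, and of its converse under invexity. The hypotheses are his: the spaces are Euclidean, the objective and constraint maps are locally Lipschitz with nonempty compact convex values, and the partial Clarke subdifferentials of their support functions have closed graphs. The multipliers come from a nearest point problem, and the only rule of nonsmooth calculus needed is the mean value theorem. The proof also shows that one objective multiplier suffices, where the original theorem allows up to $1+\dim X$ of them, $X$ being the decision space.

**Key words:** Clarke subdifferential, Hartley proper efficiency, multiplier rule, nearest point, set-valued map.

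## 1. Introduction

Proper efficiency in the sense of Geoffrion [7] asks that the trade-offs between criteria be bounded. Hartley [10] extended this requirement to general ordering cones, and Henig [11] approached proper efficiency by enlarging the cone. For nonconvex problems with locally Lipschitz set-valued data, Sach [15, Theorem 4.1] proved a Fritz John rule for Hartley proper efficiency in terms of Clarke subdifferentials of support functions. His rule involves $k\le 1+\dim X$ objective multipliers. By separate arguments he obtained $k=1$ when the support functions of the objective are Clarke regular, and when the objective is single-valued [15, Theorems 4.2 and 4.3].

Support functions were used earlier by Dien [4] for problems with inclusion constraints, and Gadhi [5] treats Lipschitz multiobjective problems by scalarization. Other multiplier rules for set-valued problems are expressed through coderivatives [8, 16] or convex processes [6]. Among these, [8] covers Hartley proper efficiency. We know of no earlier proof of Sach's theorem other than the one in [15].

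That proof first scalarizes the problem by means of a max-type function and a minimax theorem. A scalar multiplier rule is then derived from Ekeland's principle, exact penalization, the sum and maximum rules, and Dien's estimate for the subdifferential of a maximum over a compact set. A further use of Dien's estimate, followed by Carathéodory's theorem, produces the $k$ multipliers. The converse passes through the equivalence of the Hartley and Benson notions of proper efficiency.

In this paper we prove the theorem without these tools. We combine the objective and the constraint into one convex-valued map $H$, and project onto its values a point that it does not reach. The direction of the projection supplies both multipliers at once. A single inequality, (3.5) below, shows that this direction hardly moves under a short tangent step and also gives the first-order condition. The result is the rule with $k=1$, so the three theorems of [15] just mentioned receive a common proof.

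Several ideas are borrowed. The set $A$ in Lemma 2.1, and the way an element of it is selected, come from [12, 15]; the cone built from it is a dilating cone in the sense of [11]. Shifting the optimal value slightly so that it becomes unattainable goes back to Clarke [1] and to Mordukhovich's metric approximations [14]. Localizing by a quadratic term is familiar from McShane's penalty proof [13]; see [9] for a version with projections for smooth conic problems. The link between distances and support functions underlies Dien's approach [4], and comparing two values of a maximum by freezing the maximizer is Danskin's device [3]. What we add is the joint treatment of objective and constraint through (3.5).

We close the introduction with notation and the textbook facts we use. The spaces $X,Y,Z$ are finite-dimensional and Euclidean, and products carry the Euclidean norm. We write $B$ for the closed unit ball and $S$ for the unit sphere. For a set $A$ and a cone $D$, put

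$$A^+=\{\zeta:\langle\zeta,a\rangle\ge0\ \ \forall a\in A\},\qquad D^{+i}=\{\zeta:\langle\zeta,d\rangle>0\ \ \forall d\in D\setminus\{0\}\}.$$

The support function of a set-valued map $F$ is

$$c_F(\zeta,x)=\inf\{\langle\zeta,y\rangle: y\in F(x)\}.$$

The map $F$ is locally Lipschitz if each point has a neighbourhood on which $F(x)\subset F(x')+\ell\|x-x'\|B$ for some constant $\ell$. If $F$ also has nonempty compact values, then $c_F(\zeta,\cdot)$ is Lipschitz there with constant $\ell\|\zeta\|$. Since such an $F$ is locally bounded, $c_F$ is jointly continuous.

For a locally Lipschitz function $f:X\to R$, set

$$f^0(x,v)=\limsup_{x'\to x,\ s\downarrow0}\frac{f(x'+sv)-f(x')}{s},\qquad \partial f(x)=\{u:\langle u,v\rangle\le f^0(x,v)\ \ \forall v\}.$$

The symbol $\partial c_F(\zeta,x)$ always refers to the variable $x$. If $C$ is closed, with distance function $\rho_C$, then the Clarke tangent and normal cones at $x_0\in C$ are

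$$T_C(x_0)=\{v:\rho_C^0(x_0,v)\le0\},\qquad N_C(x_0)=-T_C(x_0)^+.$$

**LEMMA 1.1** ([2, Proposition 2.1.2, Theorem 2.3.7 and Section 2.4]). *Let $f$ be locally Lipschitz, $C$ closed and $x_0\in C$.*

(a) *The set $\partial f(x)$ is nonempty, convex and compact. It lies in $\ell B$ if $\ell$ is a Lipschitz constant of $f$ near $x$.*

(b) *(Lebourg's mean value theorem.) For all $x,x'$ there are $p\in[x,x']$ and $u\in\partial f(p)$ with $f(x')-f(x)=\langle u,x'-x\rangle$.*

(c) *The set $T_C(x_0)$ is a closed convex cone.*

From convex geometry we use nearest points, separation and the bipolar theorem.

## 2. A Reduction to a Larger Cone

This section translates proper efficiency into a statement about a cone. No convexity or continuity of the objective is needed here.

Let $D\ne\{0\}$ be a closed convex pointed cone in $Y$. For $F:X\rightrightarrows Y$ and $Q\subset X$, consider the problem

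$$\text{minimize } F(x)\quad\text{subject to } x\in Q.\tag{P}$$

Fix $x_0\in Q$ and $y_0\in F(x_0)$. The pair $(x_0,y_0)$ is *efficient* if $F(Q)-y_0$ does not meet $-D\setminus\{0\}$. It is *Hartley properly efficient* if, in addition, some $M>0$ has the following property: whenever $y\in F(Q)$, $\theta\in D^+\cap S$ and $\langle\theta,y-y_0\rangle<0$, there is $\tilde\theta\in D^+\cap S$ with

$$\langle\theta,y_0-y\rangle\le M\langle\tilde\theta,y-y_0\rangle.\tag{2.1}$$

The requirement $\langle\tilde\theta,y-y_0\rangle>0$, which is usually included in the definition, follows from (2.1).

**LEMMA 2.1.** *If $(x_0,y_0)$ is Hartley properly efficient, then there is a closed convex cone $K\subset Y$ such that every $d\in D\setminus\{0\}$ satisfies*

$$d\in\operatorname{int}K\qquad\text{and}\qquad -d\notin F(Q)-y_0+K.$$

*Proof.* The cone $D^+$ lies in no hyperplane, because $D=D^{++}$ contains no line. Hence $\operatorname{int}D^+$ contains a unit vector $\theta$, and $\theta\in D^{+i}$. Put

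$$A=\theta+M(D^+\cap B),\qquad K=A^+.$$

Let $d\in D\setminus\{0\}$. Then $\langle a,d\rangle\ge\langle\theta,d\rangle>0$ for all $a$ in the bounded set $A$, so $d\in\operatorname{int}K$.

For each $y\in F(Q)$, some $a\in A$ satisfies $\langle a,y-y_0\rangle\ge0$: if $a=\theta$ does not, then $a=\theta+M\tilde\theta$ does, by (2.1). Thus $\langle a,\cdot\rangle$ is nonnegative on $y-y_0+K$, whereas it is negative at $-d$. □

The next lemma serves only for the converse of the multiplier rule. It is classical [7, 10], and we include a direct proof.

**LEMMA 2.2.** *If $\zeta\in D^{+i}$ and $\langle\zeta,y-y_0\rangle\ge0$ for all $y\in F(Q)$, then $(x_0,y_0)$ is Hartley properly efficient.*

*Proof.* Efficiency holds because $\langle\zeta,\cdot\rangle$ is negative on $-D\setminus\{0\}$. Let $\delta=\min\{\langle\zeta,d\rangle:d\in D\cap S\}>0$. Suppose that $y\in F(Q)$, $\theta\in D^+\cap S$ and $\langle\theta,y-y_0\rangle<0$. Then $w=\zeta-\delta\theta$ belongs to $D^+$, and

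$$\langle w,y-y_0\rangle\ge\delta\langle\theta,y_0-y\rangle>0.$$

So (2.1) holds with $\tilde\theta=w/\|w\|$ and $M=1+\|\zeta\|/\delta$. □

## 3. A Nearest Point Problem

We now adopt the setting of [15, Section 4]. The maps $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ are locally Lipschitz with nonempty compact convex values. The set $C\subset X$ is closed, $E\subset Z$ is a closed convex cone whose interior may be empty, and

$$Q=\{x\in C: G(x)\cap-E\ne\emptyset\}.$$

Fix $x_0\in C$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap-E$, and put

$$E_0^+=\{\mu\in E^+: c_G(\mu,x_0)=\langle\mu,z_0\rangle=0\}.$$

The closed graph hypothesis of [15] reads as follows.

**(CG)** The maps $(\zeta,x)\mapsto\partial c_F(\zeta,x)$ on $D^+\times X$ and $(\mu,x)\mapsto\partial c_G(\mu,x)$ on $E^+\times X$ have closed graphs.

Given a closed convex cone $K\supset D$, define

$$H(x)=(F(x)-y_0+K)\times(G(x)+E).$$

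This map is locally Lipschitz, its values are nonempty, closed and convex, and $0\in H(x_0)$. For $\lambda=(\zeta,\mu)$ we have

$$c_H(\lambda,x)=\begin{cases}c_F(\zeta,x)-\langle\zeta,y_0\rangle+c_G(\mu,x)&\text{if }\lambda\in K^+\times E^+,\\-\infty&\text{otherwise.}\end{cases}\tag{3.1}$$

**THEOREM 3.1.** *Assume (CG) and $0\notin\operatorname{int}H(C)$. Then there is a unit vector $(\zeta,\mu)\in K^+\times E_0^+$ such that $c_F(\zeta,x_0)=\langle\zeta,y_0\rangle$ and*

$$0\in\partial c_F(\zeta,x_0)+\partial c_G(\mu,x_0)+N_C(x_0).\tag{3.2}$$

*Proof.* (i) *The multipliers.* Choose $a_n\to0$ with $a_n\notin H(C)$. For $x\in C$, write the point of $H(x)$ nearest to $a_n$ as $a_n+r_n(x)e_n(x)$, where $r_n(x)>0$ and $\|e_n(x)\|=1$. By convexity this point minimizes $\langle e_n(x),\cdot\rangle$ on $H(x)$, so

$$c_H(e_n(x),x)=\langle e_n(x),a_n\rangle+r_n(x).\tag{3.3}$$

In particular, (3.1) gives $e_n(x)\in K^+\times E^+\subset D^+\times E^+$.

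The distance $r_n$ is continuous because $H$ is locally Lipschitz. Hence the coercive function $r_n(x)+\|x-x_0\|^2$ has a minimizer $x_n$ on $C$, and

$$r_n(x_n)+\|x_n-x_0\|^2\le r_n(x_0)\le\|a_n\|\to0.$$

After passing to a subsequence, $\lambda_n:=e_n(x_n)$ converges to a unit vector $\lambda=(\zeta,\mu)\in K^+\times E^+$. Taking $x=x_n$ in (3.3) and letting $n\to\infty$ gives

$$\big[c_F(\zeta,x_0)-\langle\zeta,y_0\rangle\big]+c_G(\mu,x_0)=0.$$

The bracket is nonpositive, and $c_G(\mu,x_0)\le\langle\mu,z_0\rangle\le0$. Therefore the bracket vanishes and $\mu\in E_0^+$.

(ii) *A tangent step.* We claim that for every $v\in T_C(x_0)$,

$$\langle u+w,v\rangle\ge0\quad\text{for some } u\in\partial c_F(\zeta,x_0),\ w\in\partial c_G(\mu,x_0).\tag{3.4}$$

Take the step length $s_n=r_n(x_n)/n$, and let $x_n'=x_n+s_nv_n$ be a point of $C$ nearest to $x_n+s_nv$. Since $\rho_C(x_n)=0$ and $\rho_C^0(x_0,v)\le0$, we have

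$$\|v_n-v\|=\rho_C(x_n+s_nv)/s_n\to0.$$

Put $\lambda_n'=(\zeta_n',\mu_n')=e_n(x_n')$. By (3.3), and because $a_n+r_n(x_n)\lambda_n\in H(x_n)$,

$$\begin{aligned}
c_H(\lambda_n',x_n')&=\langle\lambda_n',a_n\rangle+r_n(x_n'),\\
c_H(\lambda_n',x_n)&\le\langle\lambda_n',a_n\rangle+r_n(x_n)\langle\lambda_n',\lambda_n\rangle.
\end{aligned}$$

Here $\langle\lambda_n',\lambda_n\rangle=1-\frac12\|\lambda_n'-\lambda_n\|^2$, as both vectors have length one. Also, the minimality of $x_n$ gives

$$r_n(x_n')-r_n(x_n)\ge\|x_n-x_0\|^2-\|x_n'-x_0\|^2=-s_n\varepsilon_n,$$

where $\varepsilon_n=\langle x_n+x_n'-2x_0,v_n\rangle\to0$. Subtracting the two relations for $c_H$ and dividing by $s_n$, we obtain

$$\frac{c_H(\lambda_n',x_n')-c_H(\lambda_n',x_n)}{s_n}\ \ge\ \frac n2\,\|\lambda_n'-\lambda_n\|^2-\varepsilon_n.\tag{3.5}$$

Apply Lemma 1.1(b) to $c_F(\zeta_n',\cdot)$ and to $c_G(\mu_n',\cdot)$. By (3.1), the left side of (3.5) equals $\langle u_n+w_n,v_n\rangle$ for some

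$$u_n\in\partial c_F(\zeta_n',p_n),\qquad w_n\in\partial c_G(\mu_n',q_n),\qquad p_n,q_n\in[x_n,x_n'].$$

Since $p_n,q_n\to x_0$ and $\|\lambda_n'\|=1$, the sequences $u_n$ and $w_n$ are bounded by Lemma 1.1(a). The left side of (3.5) is thus bounded, which forces $\lambda_n'-\lambda_n\to0$, that is, $\lambda_n'\to\lambda$.

Let $(u,w)$ be a cluster point of $(u_n,w_n)$. By (CG), $u\in\partial c_F(\zeta,x_0)$ and $w\in\partial c_G(\mu,x_0)$. By (3.5) again, $\langle u+w,v\rangle\ge0$. This proves (3.4).

(iii) *Separation.* The right side of (3.2) is the sum of a compact convex set and a closed convex cone, so it is closed and convex. If it misses the origin, some $\langle\cdot,v\rangle$ is negative on all of it. As $N_C(x_0)$ is a cone, this functional is nonpositive on $N_C(x_0)$, and the bipolar theorem gives $v\in T_C(x_0)$. As $0\in N_C(x_0)$, the functional is negative on $\partial c_F(\zeta,x_0)+\partial c_G(\mu,x_0)$. This contradicts (3.4). □

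## 4. The Multiplier Rule for Hartley Proper Efficiency

It remains to combine Sections 2 and 3, whose standing assumptions on $D,E,C,F,G$ and $x_0,y_0,z_0$ stay in force. Put

$$D_0^{+i}=\{\zeta\in D^{+i}: c_F(\zeta,x_0)=\langle\zeta,y_0\rangle\}.$$

We take two definitions from [15]. Condition (CQ) means that $0\notin\partial c_G(\mu,x_0)+N_C(x_0)$ for every $\mu\in E_0^+\setminus\{0\}$. Locally Lipschitz functions $g_1,\dots,g_l$ are *invex on $C$ at $x_0$* if, for every $x\in C$ and every choice of $u_i\in\partial g_i(x_0)$, one vector $\eta\in T_C(x_0)$ satisfies $g_i(x)-g_i(x_0)\ge\langle u_i,\eta\rangle$ for all $i$.

**THEOREM 4.1.** (a) *Assume (CG). If $(x_0,y_0)$ is Hartley properly efficient for (P), then there are $\zeta\in D_0^{+i}$, $\mu\in E_0^+$ and $\alpha_0\in\{0,1\}$ such that $\alpha_0+\|\mu\|\ne0$ and*

$$0\in\alpha_0\,\partial c_F(\zeta,x_0)+\partial c_G(\mu,x_0)+N_C(x_0).\tag{4.1}$$

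*Under (CQ), $\alpha_0=1$.*

(b) *Conversely, let $k\ge1$, $\zeta_1,\dots,\zeta_k\in D_0^{+i}$ and $\mu\in E_0^+$ satisfy*

$$0\in\alpha_0\sum_{j=1}^k\partial c_F(\zeta_j,x_0)+\partial c_G(\mu,x_0)+N_C(x_0)\tag{4.2}$$

*with $\alpha_0=1$. If $c_F(\zeta_1,\cdot),\dots,c_F(\zeta_k,\cdot)$ and $c_G(\mu,\cdot)$ are invex on $C$ at $x_0$, then $(x_0,y_0)$ is Hartley properly efficient for (P).*

*Proof.* (a) Take $K$ from Lemma 2.1 and form $H$. If $x\in C$ and $(y,0)\in H(x)$, then $x\in Q$ and $y\in F(Q)-y_0+K$. Hence $H(C)$ contains no point $(-d,0)$ with $d\in D\setminus\{0\}$, and so $0\notin\operatorname{int}H(C)$. Let $(\zeta,\mu)$ be given by Theorem 3.1.

A nonzero element of $K^+$ is positive on $\operatorname{int}K$, so $K^+\setminus\{0\}\subset D^{+i}$. If $\zeta\ne0$, then $\zeta\in D_0^{+i}$, and (3.2) is (4.1) with $\alpha_0=1$.

If $\zeta=0$, then $\|\mu\|=1$ and $0\in\partial c_G(\mu,x_0)+N_C(x_0)$, which cannot happen under (CQ). In this case (4.1) holds with $\alpha_0=0$ and with any element of $D_0^{+i}$ in place of $\zeta$. To find such an element, note that by Lemma 2.1 the origin is a boundary point of the convex set $F(x_0)-y_0+K$. Hence some $\zeta'\ne0$ is nonnegative on this set. The set contains both $K$ and $F(x_0)-y_0$, so $\zeta'\in D_0^{+i}$.

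(b) This is the usual invexity computation, as in [15]. Write (4.2) as $0=\sum_ju_j+w+\nu$, with $u_j\in\partial c_F(\zeta_j,x_0)$, $w\in\partial c_G(\mu,x_0)$ and $\nu\in N_C(x_0)$. Let $x\in Q$ and $y\in F(x)$, and take $\eta\in T_C(x_0)$ from the definition of invexity. Since $c_G(\mu,x)\le0=c_G(\mu,x_0)$,

$$\begin{aligned}
\Big\langle\sum_j\zeta_j,\ y-y_0\Big\rangle&\ge\sum_j\big[c_F(\zeta_j,x)-c_F(\zeta_j,x_0)\big]+c_G(\mu,x)-c_G(\mu,x_0)\\
&\ge\Big\langle\sum_ju_j+w,\ \eta\Big\rangle=-\langle\nu,\eta\rangle\ge0.
\end{aligned}$$

Now apply Lemma 2.2 to $\sum_j\zeta_j\in D^{+i}$. □

**REMARK 4.1.** Theorem 4.1 of [15] asserts (4.2) for some $k\le1+\dim X$ under the hypotheses of (a), together with the converse (b). It is therefore contained in the theorem above. So is [15, Theorem 4.2], whose regularity assumption turns out to be unnecessary.

**REMARK 4.2.** For single-valued $F$, the part of (CG) concerning $F$ is automatic, so [15, Theorem 4.3] follows as well. Indeed, let $u_n\in\partial c_F(\zeta_n,x_n)$ with $(\zeta_n,x_n,u_n)\to(\zeta,x,u)$. Put $f=c_F(\zeta,\cdot)$, and let $\ell$ be a Lipschitz constant of $F$ near $x$. For large $n$ and all $v$,

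$$\langle u_n,v\rangle\le f^0(x_n,v)+\ell\|\zeta_n-\zeta\|\,\|v\|.$$

Since $f^0$ is upper semicontinuous [2, Proposition 2.1.1], we get $u\in\partial f(x)$.

## 5. Examples

The following examples play no part in the proof. The first shows that (4.1) is strictly stronger than (4.2) with $k\le1+\dim X$. The second shows that neither half of (CG) can simply be omitted. In both, $x_0$, $y_0$ and $z_0$ are the origins.

**EXAMPLE 5.1.** Let $C=X=Y=R^2$, $D=R^2_+$, $E=Z=R$ and $G\equiv\{0\}$, so that $E^+=\{0\}$. Put

$$f(a,b)=(a+b+3|a|,\ a-b-3|a|),\qquad F(x)=f(x)+[0,1]^2.$$

For $\zeta=(\zeta^1,\zeta^2)\in D^+$ we have $c_F(\zeta,x)=\langle\zeta,f(x)\rangle$. Hence $D_0^{+i}=D^{+i}$, and (CG) holds by Remark 4.2. With $\sigma=\zeta^1+\zeta^2$ and $\delta=\zeta^1-\zeta^2$,

$$\partial c_F(\zeta,0)=[\sigma-3|\delta|,\ \sigma+3|\delta|]\times\{\delta\}.$$

This set contains $(0,1)$ for $\zeta=(2,1)$ and $(0,-1)$ for $\zeta=(1,2)$. So (4.2) holds with $k=2$ and $\alpha_0=1$. It contains the origin for no $\zeta\in D^{+i}$, so Theorem 4.1(a) rules out $(x_0,y_0)$. In fact this point is not even efficient, since $f(-1,-3)=(-1,-1)$.

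**EXAMPLE 5.2.** Let $X=R$, $C=[-1,1]$, and

$$\tau(s,x)=\tfrac14x+\tfrac12(1+s)|x|\qquad(|s|\le1).$$

Since $\tau$ is affine in $s$, the maps below are Lipschitz with compact convex values. Note that $N_C(0)=\{0\}$.

(i) Take $Y,D,Z,E,G$ as in Example 5.1, and

$$F(x)=\{(\tau(s,x)+s,\ \tau(s,x)-s):|s|\le1\}.$$

A point $y\in F(C)$ satisfies $y^1+y^2=2\tau\ge0$ if $s\ge-\frac12$, and $y^1+3y^2=4\tau-2s\ge0$ if $s\le-\frac12$. The proof of Lemma 2.2 treats each $y$ separately, so it shows that $(x_0,y_0)$ is Hartley properly efficient, with the larger of the two constants $M$.

However, $D_0^{+i}=\{(b,b):b>0\}$ and $c_F((b,b),x)=bx/2$. Since $\mu=0$, inclusion (4.2) forces $\alpha_0+\|\mu\|=0$, whatever $k$ is. Here the half of (CG) concerning $G$ holds.

(ii) Take $Y=R$, $D=R_+$, $F(x)=\{x\}$, $Z=R^2$, $E=\{0\}\times R_+$ and

$$G(x)=\{(s,\tau(s,x)):|s|\le1\}.$$

Then $Q=\{x\in C:\tau(0,x)\le0\}=\{0\}$, so $(x_0,y_0)$ is Hartley properly efficient. We have $E_0^+=\{(0,b):b\ge0\}$ and $c_G((0,b),x)=bx/4$. Inclusion (4.2) becomes $\alpha_0\sum_j\zeta_j+b/4=0$, which for $\alpha_0\ge0$ forces $\alpha_0=b=0$. Here the half of (CG) concerning $F$ holds.
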